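# Complete Multipartite Monotones for the Feasibility of Statistically Secure Sampling by Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $K$ parties with copies of a finite correlated source and a public channel can sample a given finite distribution, with statistical security against passive coalitions. We refine Banerjee's monotone region to a region that depends on the permitted coalitions, and prove that it is complete for feasibility. This holds for every setup, every target and every family of coalitions, and one round of discussion always suffices. As a consequence, a distribution can be sampled with statistical $t$-privacy over private channels if and only if it passes the two-party partition test. For targets that are uniform on their support, we also show that our upper bound on the rate is positive exactly when a positive rate is achievable.

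## I. Introduction

Consider $K$ distant parties who hold many copies of a correlated source $X=(X_1,\dots,X_K)$, the *setup*. By talking in public they wish to sample a *target* $Y=(Y_1,\dots,Y_K)$, so that no permitted coalition learns more about the remaining outputs than its own outputs reveal. For two parties it is known when this is possible. A setup consisting essentially of common and private randomness yields only targets of the same kind. Any other setup yields oblivious transfer (OT), and hence every target [7]. With more parties there are many intermediate cases.

Impossibility results are usually proved with *monotones*, quantities that no secure protocol can increase. Wolf and Wullschleger [2] gave three monotones for two parties, and Prabhakaran and Prabhakaran extended them to monotone regions [3], [4]. Our starting point is the theorem of Banerjee [1, Theorem 5] that a certain $(K+1)$-dimensional region $\mathfrak T$ is monotone. It gives a necessary condition for converting $X$ to $Y$, and it characterizes the targets that need no setup. For general setups the condition is not sufficient.

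Exact answers have been found for particular setups. Pairwise secret keys are equivalent to private channels, and they suffice for every target when a majority is honest [8]. Without an honest majority, Wang and Ishwar [5] obtained a necessary condition by partitioning the parties into two groups. The closest result on its sufficiency that we know is due to Anilkumar, Jain, Prabhakaran and Prabhakaran [6]. They prove sufficiency for four parties with Boolean outputs, extending the known three-party case. The feasibility of OT has also been settled for networks of OT channels [9] and incomplete networks of private channels [10].

*Contributions.* We define a monotone region $\mathfrak M$ that has $\mathfrak T$ as a projection for every threshold $t\ge1$ (Theorem 2). Our main result is that $\mathfrak M$ gives a necessary and sufficient condition for statistically secure sampling, for all finite $X$ and $Y$ (Theorem 4). The condition can be checked directly from the two pmfs. In particular, for statistical security over private channels, the partition condition is sufficient for all $K$, all $t$ and all finite alphabets (Corollary 7). For targets uniform on their support, feasibility implies a positive rate (Corollary 9).

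The monotonicity argument follows [1], [3]. The main new ingredient is the protocol, which draws on two existing ideas. Post-selection on prescribed strings comes from secret key agreement [11], [12]. Finite groups in which deleting generators is a homomorphism are used by Auinger, Bitterlich and Otto [13] in semigroup theory.

## II. Preliminaries

All random variables are finite, and logarithms are natural. Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. For $S\subseteq\mathcal A$, write $X_S=(X_i)_{i\in S}$ and $S^c=\mathcal A\setminus S$. A *split* of $S$ is a partition into two nonempty sets. The *increasing hull* of a set of vectors consists of all vectors that dominate one of its members coordinatewise. The OT correlation is $((b_0,b_1),(c,b_c))$ for independent uniform bits $b_0,b_1,c$.

If $(U,W)$ and $(U',W')$ are within total variation distance $\epsilon\le1/2$, then [3, Lemma 2.6]
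$$|H(U|W)-H(U'|W')|\le\epsilon\log|\mathcal U|+2h(\epsilon),\tag{1}$$
where $h$ is the binary entropy function.

Fix a nonempty family $\mathcal Z$ of nonempty proper subsets of $\mathcal A$, the *coalitions*. For $t$-privacy, these are the sets of size at most $t$, where $1\le t<K$. In a protocol, party $i$ starts with its part of $n$ independent copies of $X$ and with private randomness. The parties then make finitely many broadcasts. The *view* $V_i$ consists of the party's samples, its randomness and the transcript. Its messages and its output $\hat Y_i$ are functions of its current view.

**Definition 1.** As in [1], the *error* and the *leakage* of a protocol are
$$\epsilon=\mathsf{TV}(p_{\hat Y},p_Y),\qquad \delta=\sum_{T\in\mathcal Z}I(V_T;\hat Y_{T^c}|\hat Y_T).$$
We write $X\to Y$ if both can be made arbitrarily small, using any finite number of copies of $X$. A rate $R$ is *achievable* if there are protocols for $m$ independent copies of $Y$ from $n\to\infty$ copies of $X$ with $m/n\to R$, $\epsilon\to0$ and $\delta/n\to0$.

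**Definition 2.** For $T\in\mathcal Z$, take the finest partition of $T^c$ into sets $S$ such that the $X_S$ are mutually independent given $X_T$. Its members are the *cells* of $T$. Let $\mathcal S$ be the set of all cells of all coalitions.

The finest partition exists because the common refinement of two such partitions is another one. Cells are always defined by the setup $X$. A cell $S$ of $T$ satisfies
$$I(X_S;X_{S^c}|X_T)=0,\qquad I(X_A;X_B|X_{S^c})>0\ \text{ for every split }\{A,B\}\text{ of }S.\tag{2}$$
Indeed, the first relation gives $I(X_A;X_B|X_{S^c})=I(X_A;X_B|X_T)$, and if this vanished the partition could be refined.

**Definition 3.** Let $S,S'$ be disjoint nonempty sets and $C=(S\cup S')^c$. For each value $c$ of $X_C$, form the matrix
$$M_c(u,v)=\Pr[X_S=u,\ X_{S'}=v,\ X_C=c].$$
We call $X$ *resolvable across* $(S,S')$ if every $M_c$, after deleting zero rows and columns and reordering, is block diagonal with positive blocks of rank one.

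For $C=\emptyset$ this is perfect resolvability [3]. The following equivalences are standard, and a proof is in the Appendix.

**Lemma 1.** The following are equivalent.

1. $X$ is resolvable across $(S,S')$.
2. In every $M_c$, each $2\times2$ submatrix with at least three nonzero entries is singular.
3. Some $Q$ satisfies $I(X_S;Q|X_{S^c})=I(X_{S'};Q|X_{S'^c})=I(X_S;X_{S'}|QX_C)=0$.

## III. Main Contributions

### A. A Monotone Region That Depends on the Coalitions

Fix $C\subsetneq\mathcal A$. For $Q$ jointly distributed with $X$, define
$$\ell_{S,T}=I(X_S;QX_{S^c}|X_T)=I(X_S;X_{S^c}|X_T)+I(X_S;Q|X_{S^c}),\tag{3}$$
$$\rho_\pi=\sum_{S\in\pi}H(X_S|QX_C)-H(X_{C^c}|QX_C).\tag{4}$$
In (3), $T$ ranges over $\mathcal Z$ and $S$ over the nonempty subsets of $(T\cup C)^c$. In (4), $\pi$ ranges over the partitions of $C^c$.

**Definition 4.** $\mathfrak T_C(X)$ is the increasing hull of the vectors $((\ell_{S,T}),(\rho_\pi))$ as $Q$ varies, and $\mathfrak M(X)=\prod_{C\subsetneq\mathcal A}\mathfrak T_C(X)$.

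Suppose that $\mathcal Z$ contains the singletons. Projecting $\mathfrak T_\emptyset$ onto the coordinates $\ell_{\mathcal A\setminus\{i\},\{i\}}$ and the coordinate for the partition into singletons gives the region $\mathfrak T$ of [1]. Using the partitions $\{\{i\},\mathcal A\setminus\{i\}\}$ instead gives the $2K$-dimensional region of [4].

**Theorem 2.** Let $\mathbf 1$ denote the all-ones vector.

1. $\mathfrak M(X)$ is the increasing hull of a compact convex set. For independent tuples, $\mathfrak M(XX')=\mathfrak M(X)+\mathfrak M(X')$.
2. If $X,X'$ have joint alphabet $\mathcal X$ and are within distance $\epsilon\le1/2$, then $\mathfrak M(X)+(K+1)(\epsilon\log|\mathcal X|+2h(\epsilon))\mathbf 1\subseteq\mathfrak M(X')$.
3. If a protocol with leakage $\delta$ produces $\hat Y$ from $n$ copies of $X$, then $n\mathfrak M(X)+\delta\mathbf 1\subseteq\mathfrak M(\hat Y)$.

*Proof.* Parts 1 and 2 are proved in the Appendix. For part 3, fix $C$ and an auxiliary $Q$ for $X^n$, and evaluate (3) and (4) on the views. Adding independent private randomness changes no coordinate.

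When a message $F$ is broadcast, append it to $Q$ as well as to every view. Then $\ell_{S,T}$ becomes $I(V_S;QV_{S^c}|V_TF)$. This is at most its old value, since $F$ is a function of one of the two arguments. If the sender is in $C$, then $\rho_\pi$ is unchanged. Otherwise, list the blocks of $\pi$ with the sender's block first, and write
$$\rho_\pi=\sum_{j\ge2}I(V_{S_1}\cdots V_{S_{j-1}};V_{S_j}|QV_C).$$
Conditioning on $F$ increases none of these terms.

For the outputs, use the auxiliary $(Q,V_C)$. By data processing, no $\rho_\pi$ increases. Since $T\cup C\subseteq S^c$,
$$\begin{aligned}I(\hat Y_S;QV_C\hat Y_{S^c}|\hat Y_T)&\le I(\hat Y_S;V_T|\hat Y_T)+I(\hat Y_S;QV_{S^c}|V_T)\\&\le\delta+I(V_S;QV_{S^c}|V_T).\end{aligned}$$
Finally, $\mathfrak M(X^n)=n\mathfrak M(X)$ by part 1. ∎

**Corollary 3.** If $R>0$ is achievable, then $\mathfrak M(X)\subseteq R\,\mathfrak M(Y)$.

*Proof.* Theorem 2 gives $n\mathfrak M(X)+o(n)\mathbf 1\subseteq m\mathfrak M(Y)$. Divide by $m$ and use that $\mathfrak M(Y)$ is closed. ∎

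### B. Completeness for Feasibility

**Theorem 4 (Main theorem).** For all finite $X,Y$ and every family $\mathcal Z$ of coalitions, the following are equivalent.

- **(a)** $X\to Y$.
- **(b)** Every set of coordinates that vanish together at some point of $\mathfrak M(X)$ also vanish together at some point of $\mathfrak M(Y)$.
- **(c)** Both of the following hold.
  - **(C1)** For each $T\in\mathcal Z$, the variables $Y_S$, as $S$ ranges over the cells of $T$, are mutually independent given $Y_T$.
  - **(C2)** For all disjoint $S,S'\in\mathcal S$, if $X$ is resolvable across $(S,S')$, then so is $Y$.

When these hold, one round of simultaneous broadcasts suffices.

In (C2), the two cells may come from different coalitions.

*Proof of (a) ⇒ (b).* Suppose that the coordinates in a set $J$ vanish at a point of $\mathfrak M(X)$. They still vanish when the point is multiplied by $n$. By parts 3 and 2 of Theorem 2, $\mathfrak M(Y)$ has points whose $J$-coordinates are arbitrarily small. The compactness in part 1 gives a point where they vanish.

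*Proof of (b) ⇒ (c).* Let $S$ be a cell of $T$. With $C=\emptyset$ and $Q$ constant, $\ell_{S,T}$ vanishes for $X$. Hence it vanishes for $Y$ with some $Q$, and (3) gives $I(Y_S;Y_{S^c}|Y_T)=0$. Applying this to every cell of $T$ gives (C1).

Now let $S,S'$ be disjoint cells of $T,T'$ across which $X$ is resolvable, and let $C=(S\cup S')^c$. By Lemma 1 and (2), the coordinates $\ell_{S,T}$, $\ell_{S',T'}$ and $\rho_{\{S,S'\}}$ vanish together in $\mathfrak T_C(X)$. They therefore do so in $\mathfrak T_C(Y)$. Then (3) and Lemma 1 give (C2). ∎

### C. A One-Round Protocol

We now prove (c) ⇒ (a). Call two distinct cells *separated* if they are disjoint and $X$ is resolvable across them. Otherwise call them *linked*.

The plan is to encode a sample of $Y$ by one share per cell, in such a way that consistency needs checking only between linked cells. Each party guesses the shares of the cells that contain it. The setup is then used to reject inconsistent guesses.

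**Step 1: Tests provided by the setup.** Suppose that party $i$ holds a value $w_i$ from a finite set. Call a function of $w=(w_1,\dots,w_K)$ *testable* if it has the form
$$\phi(w)=p_X^{\otimes n}\big(\xi_1(w_1),\dots,\xi_K(w_K)\big)\prod_i b_i(w_i),\tag{5}$$
where $n\ge0$, $\xi_i(w_i)\in\mathcal X_i^n$ and $b_i\ge0$. A *limit weight* is a pointwise limit of testable functions. Concatenating strings shows that both classes are closed under products. Limit weights are also closed under pointwise limits.

**Lemma 5.** Let each bit $\alpha_i$ be a function of $w_i$. The indicators of the following events are limit weights.

1. For a cell $S$: the bits $\alpha_i$, $i\in S$, agree.
2. For disjoint linked cells $S,S'$: the bits agree within $S$, they agree within $S'$, and the two common values are not both 1.

*Proof.* 1) Write $p=p_X$. Let $\mu(x,x')$ be the law of two copies of $X$ that coincide on $S^c$ and are conditionally independent given that part. List each pair $(x,x')$ exactly $\lceil N\mu(x,x')\rceil$ times. The first entries form a string $\mathbf x^0$ and the second entries a string $\mathbf x^1$. Since $\mu$ is symmetric, both strings have the same probability $P_N>0$.

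Put $\xi_i=\mathbf x_i^{\alpha_i}$ for $i\in S$, and $\xi_i=\mathbf x_i^0=\mathbf x_i^1$ otherwise. Divide the resulting probability by $P_N$. This testable function equals 1 when the bits agree.

If the bits induce a split $\{A,B\}$, with value 0 on $A$, the letters tested are $(x_A,x'_B,x_{S^c})$. Under $\mu$ these have law
$$q=p_{X_{S^c}}\,p_{X_A|X_{S^c}}\,p_{X_B|X_{S^c}}.$$
If $q$ gives mass to a zero of $p$, the function is 0. Otherwise its logarithm is
$$-N\big(D(q\|p)+H(q)-H(p)\big)+O(1)\le-N\,I(X_A;X_B|X_{S^c})+O(1).$$
By (2), this tends to $-\infty$.

2) By Lemma 1, some $M_c$ has a nonsingular $2\times2$ submatrix $m_{\alpha\beta}=M_c(u_\alpha,v_\beta)$ with at most one zero entry. Order its rows and columns so that $m_{00},m_{01},m_{10}>0$ and
$$\lambda=\frac{m_{00}m_{11}}{m_{01}m_{10}}<1.$$
Each party in $S$ takes as $\xi_i$ its component of $u_{\alpha_i}$. Each party in $S'$ takes its component of $v_{\alpha_i}$, and every other party takes its component of $c$. When the common bits are $\alpha$ and $\beta$, the probability is
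$$m_{\alpha\beta}=m_{00}\,(m_{10}/m_{00})^{\alpha}\,(m_{01}/m_{00})^{\beta}\,\lambda^{\alpha\beta},\tag{6}$$
with $0^0=1$. Local factors $b_i$ cancel everything except $\lambda^{\alpha\beta}$. Raise this testable function to the power $N$, and multiply by the indicators from part 1 for $S$ and $S'$. The result is a limit weight for each $N$, and it converges to the required indicator. ∎

**Step 2: Shares of a group element.** The next lemma shows why separated cells need not check each other.

**Lemma 6.** Let a group $G$ be generated by subgroups $G_S$, indexed by a finite set $\mathcal S$ in which each pair of distinct indices is either linked or separated. Assume that:

- $G_S$ and $G_{S'}$ commute elementwise whenever $S,S'$ are separated;
- for each $S$, some endomorphism $r_S$ of $G$ is trivial on $G_S$ and is the identity on $G_{S'}$ for all $S'\ne S$.

Put $d_S(\omega)=r_S(\omega)^{-1}\omega$. Then:

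1. $d_S(g\omega)=d_S(\omega)$ for $g\in G_{S'}$ and $S'\ne S$.
2. If $d_S(\omega)=d_S(\omega')$ for all $S\in\mathcal F\subseteq\mathcal S$, then $\omega'\omega^{-1}\in\langle G_S:S\notin\mathcal F\rangle$.
3. The map $\omega\mapsto(d_S(\omega))_S$ is a bijection from $G$ onto the tuples $(a_S)$ with $a_S\in\ker r_S$ and
$$r_S(a_{S'})\,a_S=r_{S'}(a_S)\,a_{S'}\quad\text{for all linked }S,S'.\tag{7}$$

*Proof.* Checking on generators shows that the $r_S$ are commuting idempotents. Thus $r_S$ commutes with every $d_U$, and $d_S(\omega)\in\ker r_S$. Part 1 follows from $r_S(g)=g$.

In part 2, the hypothesis says that $\omega'\omega^{-1}$ is fixed by $r_S$ for each $S\in\mathcal F$. It is then fixed by their composition, whose image is the stated subgroup.

Taking $\mathcal F=\mathcal S$ gives injectivity in part 3. If $a_S=d_S(\omega)$ for all $S$, both sides of (7) equal $(r_Sr_{S'}(\omega))^{-1}\omega$. It remains to prove surjectivity. We use induction on $|\mathcal S|$, the empty case being trivial.

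Let $(a_S)$ be a tuple as in part 3. For each $S$, the tuple $(r_S(a_U))_{U\ne S}$ satisfies the same conditions in the group $r_S(G)=\langle G_U:U\ne S\rangle$. By induction, some $\eta_S\in r_S(G)$ has
$$d_U(\eta_S)=r_S(a_U)\quad\text{for all }U\ne S.$$
This also holds for $U=S$, where both sides are 1. Put $\omega_S=\eta_Sa_S$. Then $r_S(\omega_S)=\eta_S$, so $d_S(\omega_S)=a_S$. It suffices to show that all the $\omega_S$ coincide.

For $S\ne S'$ and every $U$, the map $d_U$ sends both $r_{S'}(\eta_S)$ and $r_S(\eta_{S'})$ to $r_Sr_{S'}(a_U)$. By injectivity these are the same element $\eta$. Since $\eta_S=r_{S'}(\eta_S)\,d_{S'}(\eta_S)$, and symmetrically for $\eta_{S'}$,
$$\omega_S=\eta\,r_S(a_{S'})\,a_S,\qquad\omega_{S'}=\eta\,r_{S'}(a_S)\,a_{S'}.\tag{8}$$
So $\omega_S=\omega_{S'}$ for linked pairs. If the graph of linked pairs is connected, we are done.

Otherwise, split $\mathcal S$ into $\mathcal S_1,\mathcal S_2$ with no link between them. They generate commuting subgroups $G_1,G_2$ with $G=G_1G_2$. For $S\in\mathcal S_1$ we have $\ker r_S\subseteq G_1$, because $r_S(g_1g_2)=1$ forces $g_2=r_S(g_1)^{-1}\in G_1$. Likewise $\ker r_{S'}\subseteq G_2$ for $S'\in\mathcal S_2$. For such $S,S'$, (8) therefore reads
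$$\omega_S=\eta\,a_{S'}a_S=\eta\,a_Sa_{S'}=\omega_{S'}.$$
Again all the $\omega_S$ coincide. ∎

**Step 3: A group for the target.** Let $f(y)=\log p_Y(y)$ on the support of $Y$. The values of $f$ generate an additive subgroup $\Lambda\subseteq\mathbb R$, which is free abelian of some finite rank $\kappa$. Fix a basis, and let $\Lambda_L$ be the set of elements whose coordinates lie in $[-L,L]$, where $L$ is large. Define the finite set of *states*
$$\Sigma=\Big\{(y,k):\ p_Y(y)>0,\ \ k\in\Lambda_L^{\mathcal S},\ \ \sum_{S\in\mathcal S}k_S=f(y)\Big\}.$$
The *counters* $k_S$ divide the probability of $y$ among the cells, since $p_Y(y)=\prod_Se^{k_S}$.

Call a state *interior* if $k_S+f(y')-f(y'')\in\Lambda_L$ for all $S$ and all $y',y''$ in the support. Let $\nu(y)$ count the states with first entry $y$. As $L\to\infty$,
$$\text{a fraction }1-O(1/L)\text{ of these states are interior, and }\ \nu(y)/\nu(y')\to1.\tag{9}$$
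This is immediate if $\kappa=0$ or if $s=|\mathcal S|$ equals 1. Otherwise, any $s-1$ counters determine the last, and they can be chosen freely in $\Lambda_{L/s}$. So $\nu(y)=\Theta(L^{\kappa(s-1)})$. In a non-interior state, some coordinate of some counter is within $O(1)$ of $\pm L$, which leaves $O(L^{\kappa(s-1)-1})$ possibilities. Finally, adding $f(y')-f(y)$ to one fixed counter injects the interior states over $y$ into the states over $y'$. This proves (9).

The *$S$-part* of a state $\sigma=(y,k)$ is $(y_S,k_S)$. Its *$S$-class* consists of the states that differ from it only in that part. The $S$-parts occurring in this class form the set
$$\Phi_S(\sigma)=\big\{(u,\ k_S+f(u,y_{S^c})-f(y)):\ p_Y(u,y_{S^c})>0\big\}\cap(\mathcal Y_S\times\Lambda_L).\tag{10}$$
Choose a permutation $g_\Phi$ of each distinct set $\Phi$ arising in (10). Apply $g_{\Phi_S(\sigma)}$ to the $S$-part of each state $\sigma$. The permutations of $\Sigma$ obtained in this way form a group $P_S$, whose orbits are the $S$-classes.

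We claim that $P_S$ and $P_{S'}$ commute when $S,S'$ are separated. An element of $P_{S'}$ leaves the $S$-part unchanged. In the matrix $M_c$ of $Y$, it moves $y$ between two columns that are both nonzero in row $y_S$. By (C2) these columns are proportional, so the set (10) is unchanged. The same holds with $S$ and $S'$ exchanged. Both orders of composition therefore replace the two parts by the same values, which proves the claim.

To obtain the endomorphisms $r_S$, work in the finite group $\prod_{\mathcal F\subseteq\mathcal S}\mathrm{Sym}(\Sigma)$. Send $g\in P_S$ to the element whose $\mathcal F$-coordinate is $g$ if $S\in\mathcal F$, and the identity otherwise. Call the image $G_S$, and let $G$ be the group generated by all the $G_S$. The formula
$$r_S(\omega)_{\mathcal F}=\omega_{\mathcal F\setminus\{S\}}$$
defines a homomorphism that is trivial on $G_S$ and is the identity on every other $G_{S'}$. Hence Lemma 6 applies. Let $G$ act on $\Sigma$ through the coordinate $\mathcal F=\mathcal S$.

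**Step 4: An ideal experiment.** Draw $(\sigma_0,\omega)\in\Sigma\times G$ with probability proportional to $p_Y(\tilde Y)$, where $(\tilde Y,k)=\omega\sigma_0$. Give party $i$
$$W_i=\big(\sigma_0,\ (d_S(\omega))_{S\ni i}\big).$$
Only the subgroups $G_S$ with $i\in S$ can change $y_i$. So by Lemma 6(2), $\tilde Y_i$ is a function of $W_i$. Similarly, only $G_S$ can change $k_S$, so $k_S$ is a function of $(\sigma_0,d_S(\omega))$.

The state $\omega\sigma_0$ takes each value $(y,k)$ with probability proportional to $p_Y(y)$. By (9), the law of $\tilde Y$ tends to $p_Y$, and the state is interior with probability tending to 1.

Fix a cell $S$, and condition on $\sigma_0$ and the coset $G_S\omega$. By Lemma 6(1), this fixes $W_{S^c}$. The state is then distributed over one $S$-class, in proportion to $p_Y$. If that class contains an interior state, each $u$ with $p_Y(u,y_{S^c})>0$ occurs in it exactly once, by (10). In that case $\tilde Y_S$ has exactly the law $p_{Y_S|Y_{S^c}}(\cdot|y_{S^c})$. Consequently
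$$H(\tilde Y_S|W_{S^c})\ge H(\tilde Y_S|\sigma_0,G_S\omega)=H(Y_S|Y_{S^c})+o(1).$$
For a coalition $T$ with cells $S_1,S_2,\dots$, the chain rule and (C1) now give
$$H(\tilde Y_{T^c}|W_T)\ge\sum_jH(\tilde Y_{S_j}|W_{S_j^c})\ge\sum_jH(Y_{S_j}|Y_{S_j^c})-o(1)=H(Y_{T^c}|Y_T)-o(1).$$
Thus, as $L\to\infty$,
$$p_{\tilde Y}\to p_Y,\qquad I(W_T;\tilde Y_{T^c}|\tilde Y_T)\to0\quad\text{for all }T\in\mathcal Z.\tag{11}$$

**Step 5: Realizing the experiment.** Fix $L$. Party $i$ guesses $w_i=(\sigma_0^i,(a_S^i)_{S\ni i})$, with $\sigma_0^i\in\Sigma$ and $a_S^i\in\ker r_S$. Let $\phi(w)$ be the product of the following limit weights.

- For each cell $S$, the indicator that its members hold the same $a_S^i$. Use Lemma 5(1) with $\alpha_i=1[a_S^i=a]$, once for each $a$.
- For each pair of intersecting cells, the indicator of (7). One party in the intersection evaluates it locally.
- For each pair of disjoint linked cells, a factor enforcing (7). Use Lemma 5(2) once for each pair $(a,a')$ violating (7), with bits $1[a_S^i=a]$ in $S$ and $1[a_{S'}^i=a']$ in $S'$.
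- For each cell $S$, the factor $e^{k_S}$. One member computes it from $(\sigma_0^i,a_S^i)$.

Suppose that all the $\sigma_0^i$ equal $\sigma_0$. By Lemma 6(3), $\phi(w)>0$ exactly when $w$ is the tuple $W$ of some pair $(\sigma_0,\omega)$, and this $\omega$ is unique. In that case $\phi(w)=\prod_Se^{k_S}=p_Y(\tilde Y)$. So $\phi$, restricted to equal $\sigma_0^i$ and normalized, is the law of $W$.

Choose a testable $\phi'$ close to $\phi$, written as in (5). The parties run many independent *trials* simultaneously, each on a fresh block of setup samples.

1. In each trial, party $i$ draws $w_i$ with probability proportional to $b_i(w_i)$.
2. It broadcasts $\sigma_0^i$ and one bit saying whether its block equals $\xi_i(w_i)$.
3. A trial *succeeds* if all blocks match and all the $\sigma_0^i$ agree.
4. Each party applies the output function of Step 4, extended arbitrarily to all guesses, to its guess in the first successful trial. If there is none, it outputs a fixed symbol.

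A trial succeeds with positive probability. Given success, the law of $w$ is proportional to $\phi'$ restricted to equal $\sigma_0^i$.

The index of the first success is public. Given that index, all other trials are independent of the successful one. Within the successful trial, the view of a coalition $T$ is determined by $w_T$: its samples are $\xi_i(w_i)$, and every broadcast is $(\sigma_0,\text{“match”})$.

Let the number of trials tend to infinity, and then let $\phi'\to\phi$. Since $w$ ranges over a fixed finite set, the error and leakage converge to those of the ideal experiment. Letting $L\to\infty$ and using (11) completes the proof of Theorem 4. ∎

*Remark.* If $Y$ is uniform on its support, omit the counters and the factors $e^{k_S}$, and take $\Sigma$ to be that support. Every $S$-class then contains each admissible $u$ exactly once. The ideal experiment has zero error and zero leakage.

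### D. Private Channels, Complete Setups and Rates

**Corollary 7.** A finite $Y$ can be sampled with statistical $t$-privacy over pairwise private channels, with no setup, if and only if $(Y_S,Y_{S^c})$ is perfectly resolvable for every split of $\mathcal A$ with $|S|,|S^c|\le t$. If this holds and $Y$ is uniform on its support, then perfect correctness and privacy are attainable with finite expected communication.

*Proof.* Let $X$ consist of an independent uniform key bit for each pair of parties. Public discussion with copies of $X$ is equivalent to private channels. Indeed, private messages can be padded to a fixed length and encrypted, while keys and broadcasts can be sent over private channels.

For this $X$, each $T^c$ is a single cell, and $X$ is resolvable across every disjoint pair. So (C1) is vacuous. Condition (C2) asks that $Y$ be resolvable across all disjoint $S,S'$ of size at least $K-t$. These pairs include the stated splits. Conversely, for any such pair, $\{S,S^c\}$ is one of the stated splits. The matrices for $(S,S')$ are submatrices of the matrix for $(S,S^c)$, so Lemma 1(2) gives (C2).

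For the last claim, note that no disjoint cells are linked. Equality of two parties' bits is exactly testable, by comparing each with a shared key bit. Hence $\phi$ itself is testable. Use the Remark, and repeat trials until one succeeds. ∎

**Corollary 8.** A setup satisfies $X\to Y$ for every finite $Y$ if and only if each $T^c$, $T\in\mathcal Z$, is a single cell, and $X$ is not resolvable across $(T^c,T'^c)$ for any $T,T'\in\mathcal Z$ with $T\cup T'=\mathcal A$.

*Proof.* These conditions make (C1) and (C2) vacuous. If some $T$ has two cells, a bit shared by one party from each violates (C1). If only the second condition fails, an OT between a party in $T^c$ and a party in $T'^c$ violates (C2). ∎

The next result is proved in the Appendix.

**Corollary 9.** Let $Y$ be uniform on its support, and let $X$ be any finite setup. The following are equivalent: $X\to Y$; some positive rate is achievable; $\mathfrak M(X)\subseteq R\,\mathfrak M(Y)$ for some $R>0$.

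The earlier regions do not have this property. Take $K=3$, and let $X$ consist of pairwise keys together with OTs between parties 1 and 3 and between parties 2 and 3. Let $Y$ be an OT between parties 1 and 2. For $t=1$ the rate is positive, by Corollaries 7 and 9. The regions of [1] and [4] do not depend on $t$, so they also permit a positive rate for $t=2$. So does every reduction to two parties by a partition. However, for $t=2$, (C2) fails across $(\{1\},\{2\})$, and Corollary 3 gives rate zero. This impossibility is itself known from the study of OT networks [9].

Our protocol makes no attempt at efficiency, and Theorem 4 does not determine optimal rates. We leave open whether feasibility implies a positive rate for targets that are not uniform on their support.

## Appendix

*Proof of Lemma 1.* Regard the support of $M_c$ as a bipartite graph. Three nonzero entries of a $2\times2$ submatrix lie in one component, so 1 implies 2. Under 2, every path with three edges closes to a four-cycle. Each component is then complete bipartite and has rank one, which gives 1.

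Under 1, the index of the component serves as $Q$ in 3. Under 3, the first two equalities make $p(q|u,v,c)$ constant along each row and column of the support, and hence on each component. The third says that $M_c(u,v)\,p(q|u,v,c)$ has rank at most one for every $q$. So each component has rank one. Having no zero row or column, it is positive. ∎

*Proof of Theorem 2, parts 1 and 2.* Fix $C$. The vector given by (3) and (4) has the form
$$c(p_X)+\sum_qp(q)\,\Psi(p_{X|Q=q}),$$
with $\Psi$ continuous on the probability simplex. Up to translation, these vectors form the slice at $p_X$ of the convex hull of the graph of $\Psi$. That slice is compact and convex.

For independent $X,X'$, independent auxiliaries give $\mathfrak T_C(X)+\mathfrak T_C(X')\subseteq\mathfrak T_C(XX')$. Conversely, given $Q$ for $XX'$, use $Q_1=(Q,X'_C)$ for $X$ and $Q_2=(Q,X)$ for $X'$. For $S\subseteq C^c$, the chain rule gives
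$$H(X_SX'_S|QX_{S^c}X'_{S^c})\le H(X_S|Q_1X_{S^c})+H(X'_S|Q_2X'_{S^c}),$$
$$H(X_SX'_S|QX_CX'_C)\ge H(X_S|Q_1X_C)+H(X'_S|Q_2X'_C).$$
The second is an equality when $S=C^c$. Since $\ell_{S,T}=H(X_S|X_T)-H(X_S|QX_{S^c})$, each coordinate for $Q$ is at least the sum of those for $Q_1$ and $Q_2$. This proves part 1.

For part 2, apply the same channel $p_{Q|X}$ to $X'$. Each coordinate is a signed sum of at most $K+1$ conditional entropies of parts of $X$, and (1) applies to each. ∎

*Proof of Corollary 9.* A positive rate gives the inclusion by Corollary 3. The inclusion gives condition (b), and hence $X\to Y$. It remains to derive a positive rate from (c). We use two published results, in each of which the statistical error tends to zero.

- **(F1)** If $I(X_A;X_B|X_{S^c})>0$ for every split of $S$, then the parties in $S$, helped by the others, can generate at positive rate a uniform common key independent of the transcript and $X_{S^c}^n$ [14].
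- **(F2)** Two passive parties can securely obtain $m$ OTs from $O(m)$ uses of any fixed binary symmetric channel with crossover probability in $(0,1/2)$ [15], [16].

By (2), (F1) provides keys for every cell. It also provides keys for $S\cup S'$ when $S,S'$ are disjoint and linked. To see this, suppose that the two sides of a split of $S\cup S'$ were conditionally independent. If the split divides $S$, further conditioning on $X_{S'}$ contradicts (2), and likewise with the roles exchanged. Otherwise the split is $\{S,S'\}$, and $X$ would be resolvable across it.

Consider such a pair for which $\lambda>0$ in (6). Using their keys, the members of each cell share all their coins and act as one party. The two cells choose bits $\alpha$ and $\beta$, and everyone announces the result of the single-sample test in Lemma 5(2). With suitable local biases, the successful attempts give independent pairs with law proportional to $\lambda^{\alpha\beta-(\alpha+\beta)/2}$. In a successful attempt, $S$ sees only $\alpha$, $S'$ sees only $\beta$, and the others see neither.

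These pairs are uniform bits that disagree with probability $1/(1+\sqrt\lambda)$. Flipping one bit gives a binary symmetric source with crossover probability in $(0,1/2)$. Masking an input with $\alpha$ turns it into the corresponding channel. The two cells run (F2), encrypting their messages with the key on $S\cup S'$. This gives OT correlations at positive rate, with one half known throughout $S$ and the other throughout $S'$. They are secure against every coalition. One that meets a single cell sees one party's view in (F2), one that meets neither sees only ciphertexts, and one that meets both is entitled to both halves.

With ideal copies of these keys and OTs added to the setup, the indicators in Lemma 5 are exactly testable. A key bit tests equality. For part 2, either $\lambda=0$ already, or we use a $2\times2$ submatrix of the OT correlation with exactly one zero. We may therefore take $\phi'=\phi$ in Step 5.

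By the Remark, each trial now consumes a fixed amount of setup and yields a perfectly secure sample with fixed positive probability. Keeping a suitable constant fraction of the trials gives a positive rate, by the law of large numbers. Replacing the ideal keys and OTs by the generated ones changes the joint law of the outputs and each coalition's (simulated) view by $o(1)$. By (1), the leakage is $o(n)$. ∎
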